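\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\zero}{\mathbf{0}}

\title{A Reflection Proof of the Partitioning Policy for\\ Sparse Pseudo-input Local Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Pseudo-input Local Kriging (SPLK) divides a spatial domain into slabs and fits a low-rank model in each. Farmanesh and Pourhabib justify its partitioning policy by a result in two parts: tilting a slab lowers the expected covariance between two of its points, and the best axis to cut is the one along which the covariance decays fastest. This paper derives both parts from one elementary identity. In each comparison, the competing slab is a reflected copy of a box, and the loss in expected covariance is the integral of a product of two factors with the same sign. The proof evaluates no integral, takes no derivative, and quotes no inequality. It also gives the equality cases, and it applies unchanged to covariance functions such as the Mat\'ern family.
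\end{abstract}

\section{Introduction}

Spatial datasets are often too large for exact Kriging, or Gaussian process regression (GPR), whose cost is cubic in the number of observations \citep{RW}. One family of remedies summarizes the data through a few pseudo-inputs \citep{SG}. Another fits separate models on subdomains and joins them along the boundaries \citep{PHD,PA}. Sparse Pseudo-input Local Kriging (SPLK), due to \citet{FP}, combines the two, using slabs between parallel hyperplanes as subdomains.

The main theoretical result behind SPLK determines how the slabs should be oriented. Its first part (Theorem~1 of that paper) compares a straight slab with its tilted versions, and its second part (Theorem~2) compares the straight slabs with one another. The original proofs are two unrelated calculations with the distribution of a squared difference of uniform variables.

Results from geometric analysis offer other routes, since the expected covariance is a normalized interaction energy. One class of results concerns symmetrization. The first part can be deduced from the inequality of \citet{And}, or from the increase of the energy under Steiner symmetrization \citep[Lemmas~2.3 and~2.5]{BCT}. A second class concerns aspect ratios. \citet[Theorem~1.9]{HLWY} prove that the energy of a rectangle of fixed area falls as the rectangle is elongated, which yields the second part after rescaling the axes. \citet[Proposition~8.7]{KK} give a related statement for three-dimensional boxes and the inverse-distance kernel. These routes use a different theorem for each part, and the work lies in the proofs of those theorems.

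This paper proves the two parts by a single direct argument. The key observation is that a tilted slab, usually viewed as a sheared box, is also the image of that box under an \emph{oblique reflection}. Unlike a shear, this map is its own inverse, just like the exchange of two coordinates that relates two straight slabs. Both comparisons can therefore be made by pairing each difference vector with its mirror image.

The pairing device is classical. It is the usual proof of Chebyshev's inequality for similarly ordered functions \citep{HLP}, and versions for reflections and transpositions appear in \citet{MO}, \citet{BT}, \citet{EP}, and \citet{HPS}. \citet{FP} also exchange two variables in the last step of their second proof. Our contribution is to arrange the problem so that this one step proves the entire result.

Section~\ref{sec:gp} recalls the approximation error that motivates the problem. Section~\ref{sec:main} states the theorems and specifies the subdomains to which they apply. Section~\ref{sec:comp} compares the available proofs, and Section~\ref{sec:sum} summarizes. The appendices contain complete proofs; those of the two theorems occupy Appendices~\ref{app:t1} and~\ref{app:t2}.

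\section{Gaussian Process Regression}\label{sec:gp}

Consider a Gaussian process on $\mathbb R^p$ with stationary covariance function $\phi$ and variance $h=\phi(\x,\x)>0$. Given pseudo-inputs $\tilde\x_1,\ldots,\tilde\x_m$, let $\mathbf K$ be their covariance matrix, assumed invertible, and let $\mathbf k_\x$ have entries $\phi(\x,\tilde\x_i)$. The low-rank approximation replaces $\phi(\x,\x')$ by $\mathbf k_\x^T\mathbf K^{-1}\mathbf k_{\x'}$, so the variance it fails to explain at $\x$ is
\begin{equation}\label{eq:err}
h-\mathbf k_\x^T\mathbf K^{-1}\mathbf k_\x .
\end{equation}
SPLK looks for subdomains on which this error is small on average.

Throughout, $[n]=\{1,\ldots,n\}$, $a_+=\max(a,0)$, and $\e_j$ is the $j$th coordinate vector. For a set $A$ of finite positive volume, $\E_A(\phi)$ denotes the expectation of $\phi(\x,\x')$ when $\x$ and $\x'$ are independent and uniform on $A$. By stationarity, translating $A$ does not change $\E_A(\phi)$.

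\section{Subdomain Selection by Reflection}\label{sec:main}

We first recall the selection criterion and then state the two theorems that identify its maximizer. Afterwards we discuss what happens when the slabs are clipped to the data domain.

\subsection{Direction of cuts}

The criterion comes from the following bound of \citet{FP}. It explains why the theorems matter, but their proofs do not use it.

\begin{proposition}\label{prop:bound}
If $\x,\x',\tilde\x_1,\ldots,\tilde\x_m$ are independent and identically distributed, then the expectation of \eqref{eq:err} is at most $h-h^{-1}\E\big(\phi^2(\x,\x')\big)$.
\end{proposition}

\begin{proof}
This and all later statements of this section are proved in Appendix~\ref{app:proofs}.
\end{proof}

Let $\Omega=[0,L]^p$, and let $W=L/S$ for a positive integer $S$. We consider covariance functions of the form
\begin{equation}\label{eq:kernel}
\phi(\x,\x')=g(\x-\x'),\qquad g(\z)=\psi(\z^T\bG\z),\qquad \bG=\operatorname{diag}(\gamma_1,\ldots,\gamma_p),
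\end{equation}
where $0<\gamma_1\le\cdots\le\gamma_p$ and $\psi:[0,\infty)\to(0,\infty)$ is continuous and strictly decreasing. The original theorems concern the squared exponential case, $\psi(r)=e^{-r}$.

For an axis $k\in[p]$ and angles $\bt=(\theta_j)_{j\ne k}$ in $(-\pi/2,\pi/2)$, put $t(\x)=\sum_{j\ne k}x_j\tan\theta_j$. The cutting hyperplanes are $x_k-t(\x)=\ell W$ for integers $\ell$, and the $s$th subdomain is
\begin{equation}\label{eq:slab}
\Omega_{\bt,k,W,s}=\big\{\x\in\mathbb R^p:\ (s-1)W\le x_k-t(\x)\le sW,\quad 0\le x_j\le L\ \text{ for } j\ne k\big\}.
\end{equation}
The uniform distribution on this set is exactly the sampling distribution under which \citet[Appendix~C.2]{FP} prove their result; see also Section~\ref{sec:clip}. The first theorem shows that tilting the cuts is never useful.

\begin{theorem}\label{thm:tilt}
Let $\phi$ have the form \eqref{eq:kernel}. For all $k\in[p]$, $s\in[S]$, and $\bt$,
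\[
\E_{\Omega_{\bt,k,W,s}}(\phi)\le \E_{\Omega_{\zero,k,W,s}}(\phi),
\]
with equality if and only if $\bt=\zero$.
\end{theorem}

This leaves $p$ candidate directions, and the second theorem chooses among them.

\begin{theorem}\label{thm:axis}
Let $\phi$ have the form \eqref{eq:kernel}. For all $k\in[p]$ and $s\in[S]$,
\[
\E_{\Omega_{\zero,k,W,s}}(\phi)\le \E_{\Omega_{\zero,p,W,s}}(\phi),
\]
with equality if and only if $\gamma_k=\gamma_p$ or $S=1$.
\end{theorem}

The function $\phi^2$ also has the form \eqref{eq:kernel}, with $\psi^2$ in place of $\psi$. Applying the theorems to $\phi^2$ shows that $\bt=\zero$ and $k=p$ minimize the bound in Proposition~\ref{prop:bound} under uniform sampling from \eqref{eq:slab}. This is the partitioning policy of SPLK.

\subsection{Subdomains clipped to the hypercube}\label{sec:clip}

A tilted slab may extend outside $\Omega$. \citet{FP} introduce their subdomains as subsets of $\Omega$, but calculate with the whole slab \eqref{eq:slab}. The distinction disappears when $\bt=\zero$, so it does not affect Theorem~\ref{thm:axis}. For Theorem~\ref{thm:tilt}, the convention of their proof is necessary: Appendix~\ref{app:counter} shows that the inequality can fail for an individual clipped slab.

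A statement about clipped slabs does hold for the partition as a whole. Allow all $s\in\mathbb Z$ in \eqref{eq:slab}, so that the cells $C_s=\Omega\cap\Omega_{\bt,k,W,s}$ tile $\Omega$; tilted cuts may produce more than $S$ cells. Define the total covariance retained within cells by
\[
T(\bt,k)=\sum_{s\in\mathbb Z}\int_{C_s}\int_{C_s}\phi(\x,\x')\,d\x\,d\x' .
\]

\begin{proposition}\label{prop:clip}
If $\phi$ has the form \eqref{eq:kernel}, then $T(\bt,k)\le T(\zero,k)\le T(\zero,p)$ for all $\bt$ and $k$.
\end{proposition}

\section{Comparison with earlier proofs}\label{sec:comp}

For Theorem~\ref{thm:tilt}, \citet{FP} condition on all but one coordinate, compute a three-piece distribution function, compare it with a second one over six ranges, and invoke stochastic ordering. Anderson's inequality, or the positive definiteness of the kernel, can replace this computation, although the equality case and Theorem~\ref{thm:axis} then remain to be treated. The route through Steiner symmetrization rests on the one-dimensional Riesz rearrangement inequality and its equality case \citep{BCT}. Our argument checks only that two explicit functions are both nonincreasing in $|z_k|$.

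For Theorem~\ref{thm:axis}, \citet{FP} factor the kernel, quote the density of a squared difference, expand into four double integrals, and treat two regions by different arguments. \citet{HLWY} derive a shape-derivative formula, use reflections to compare the average potential on the long and short sides of a rectangle, and follow an area-preserving flow. Our argument needs the two factorizations \eqref{eq:f1} and \eqref{eq:f2}. Both occur, in other variables, near the end of the original proof. Using them from the outset removes the surrounding calculation, along with the need for a product kernel.

\section{Summary}\label{sec:sum}

This paper obtained both partitioning theorems of SPLK, with their equality cases, by applying one identity to two reflections. The argument used only the monotone decay of the covariance with scaled distance. As in the original analysis, the policy minimizes an upper bound on the expected approximation error. Whether it minimizes the expected error itself for several pseudo-inputs is a natural question for further work, as is the effect of nonuniform sampling.

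\appendix

\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bound}}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\phi^2(\x,\tilde\x_1)=(\e_1^T\mathbf k_\x)^2\le(\e_1^T\mathbf K\e_1)(\mathbf k_\x^T\mathbf K^{-1}\mathbf k_\x)=h\,\mathbf k_\x^T\mathbf K^{-1}\mathbf k_\x .
\]
Take expectations, noting that $(\x,\tilde\x_1)$ is distributed as $(\x,\x')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tilt}}\label{app:t1}

Let $B_k=\Omega_{\zero,k,W,1}$, a box of volume $V=WL^{p-1}$. Every $\Omega_{\zero,k,W,s}$ is a translate of $B_k$. The difference of two independent uniform points of $B_k$ has density
\begin{equation}\label{eq:density}
f_k(\z)=\frac{\operatorname{vol}\big(B_k\cap(B_k+\z)\big)}{V^2}=\frac{(W-|z_k|)_+\prod_{j\ne k}(L-|z_j|)_+}{V^2},
\end{equation}
because an interval of length $a$ overlaps its translate by $z$ in length $(a-|z|)_+$. (The numerator is the covariogram of \citealp{Mat}.) We begin with the identity that serves both theorems.

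\begin{lemma}\label{lem:pair}
If $\R$ is a linear map of $\mathbb R^p$ with $\R^2=\mathbf I$, then
\begin{equation}\label{eq:pair}
\E_{B_k}(\phi)-\E_{\R B_k}(\phi)=\frac12\int_{\mathbb R^p}\big(f_k(\z)-f_k(\R\z)\big)\big(g(\z)-g(\R\z)\big)\,d\z .
\end{equation}
\end{lemma}

\begin{proof}
The map $\R$ sends uniform points of $B_k$ to uniform points of $\R B_k$, so the left side equals $\int f_k(\z)\big(g(\z)-g(\R\z)\big)\,d\z$. Since $|\det\R|=1$, substituting $\R\z$ for $\z$ shows that it also equals $-\int f_k(\R\z)\big(g(\z)-g(\R\z)\big)\,d\z$. Average the two expressions.
\end{proof}

The integrand in \eqref{eq:pair} is continuous with compact support. Thus the integral is positive whenever the integrand is nonnegative everywhere and positive at one point.

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
Let $\R$ replace $z_k$ by $t(\z)-z_k$ and keep the other coordinates. Since $t(\z)$ does not involve $z_k$, we have $\R^2=\mathbf I$. Also $\Omega_{\bt,k,W,s}=\R B_k+sW\e_k$ by \eqref{eq:slab}, so \eqref{eq:pair} is the difference we must bound.

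The points $\z$ and $\R\z$ differ only in coordinate $k$. With the other coordinates fixed, $f_k$ and $g$ are both nonincreasing functions of $|z_k|$. Hence the integrand in \eqref{eq:pair} is nonnegative. If some $\theta_j\ne0$, both of its factors are positive at $\z=(L/2)\e_j$, where $z_k=0$ and $(\R\z)_k\neq0$, so the inequality is strict.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:axis}}\label{app:t2}

\begin{proof}
Let $k\ne p$, and let $\R$ exchange coordinates $k$ and $p$, so that $\R B_p=B_k$. Apply Lemma~\ref{lem:pair} to $B_p$, and write $u=|z_p|$ and $v=|z_k|$. The integrand takes the same value at $\z$ and $\R\z$, so it suffices to show that both factors are nonnegative when $u\le v$.

First, $g(\z)\ge g(\R\z)$ because
\begin{equation}\label{eq:f1}
(\R\z)^T\bG(\R\z)-\z^T\bG\z=(\gamma_p-\gamma_k)(v^2-u^2)\ge0 .
\end{equation}
Second, $f_p(\z)\ge f_p(\R\z)$. This is clear if $f_p(\R\z)=0$. Otherwise $u\le v<W\le L$, and by \eqref{eq:density} the difference is a positive multiple of
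\begin{equation}\label{eq:f2}
(W-u)(L-v)-(W-v)(L-u)=(L-W)(v-u)\ge0 .
\end{equation}

If $\gamma_k<\gamma_p$ and $S>1$, both factors are positive at $\z=(W/2)\e_k$, so the inequality is strict. If $\gamma_k=\gamma_p$, the integrand vanishes by \eqref{eq:f1}, and if $S=1$, the two boxes coincide.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clip}}

\begin{proof}
Let $P=\Omega_{\bt,k,W,1}$, which has volume $V$. Translating $C_s$ by $-(s-1)W\e_k$ gives the set $\{\x\in P: 0\le x_k+(s-1)W\le SW\}$. Almost every point of $P$ belongs to exactly $S$ of these sets, so almost every pair of points belongs to at most $S$ of them. Since $\phi$ is stationary and positive,
\[
T(\bt,k)\le SV^2\,\E_P(\phi).
\]
Equality holds when $\bt=\zero$, because the cells of positive volume are then $S$ translates of $P$. Theorems~\ref{thm:tilt} and~\ref{thm:axis} now give the claim.
\end{proof}

\section{A counterexample for individual clipped subdomains}\label{app:counter}

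Take $p=2$, $L=S=4$, $k=1$, $s=2$, and $\tan\theta_2=3$, so that $W=1$. Let $H_\ell=\{\x\in\Omega: x_1-3x_2=\ell\}$. \citet[Appendix~C.2]{FP} describe the subdomain in words as the part of $\Omega$ between $H_1$ and $H_2$, and in a formula as the set of points of $\Omega$ within distance $W$ of both. Let $A$ be either set. For straight cuts, both descriptions give $A_0=[1,2]\times[0,4]$.

The set $A$ has positive area, since it contains all points of $\Omega$ near $(3/2,0)$. Every point of $\Omega$ with $x_1-3x_2\ge1$ has $x_2\le1$, so under either description $0\le x_2\le2$ on $A$. Therefore $\E\big((x_2-x_2')^2\big)=2\operatorname{Var}(x_2)$ is at most $2$ on $A$, whereas it equals $8/3$ on $A_0$. For the squared exponential covariance with $\gamma_1=\varepsilon^2$ and $\gamma_2=\varepsilon$, we have $\phi(\x,\x')=1-\varepsilon(x_2-x_2')^2+O(\varepsilon^2)$ uniformly on $\Omega\times\Omega$. Consequently,
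\[
\E_A(\phi)-\E_{A_0}(\phi)\ge\tfrac23\,\varepsilon-O(\varepsilon^2)>0
\]
for all sufficiently small $\varepsilon>0$. Thus Theorem~\ref{thm:tilt} cannot be transferred from the slabs \eqref{eq:slab} used in its original proof to individual clipped subdomains.

\end{document}
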